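# A Displacement Law for Mobile Hybrid Caching Networks with Finite Storage and Light-Tailed Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Content-centric networks of $n$ mobile devices and static femto access points (FAPs) are studied under the protocol model with free control information. A content object takes $F\ge 1$ slots to transmit, and a device has room for $K$ objects, relayed data included. The devices move independently according to any common law with stationary increments, bounded speed, quarter-turn symmetry, and exponential displacement tails. We consider throughput $\lambda\le1$ and polynomially bounded mean delay $D\ge\max\{F,1/\lambda\}$, and put $W=\lambda D/F$. If $W\le K$, or if the FAPs have no more total storage than the devices, we determine the optimal throughput–delay trade-off up to polylogarithmic factors. The result holds for every popularity distribution on at most $n^\gamma$ objects, $\gamma<1$. Mobility enters through one number, the largest mean displacement of a device within $F\min\{K,W\}$ slots. The converse allows coded placement, network coding, cache rewriting, and advance knowledge of all trajectories. For source–destination pairs with polynomially bounded storage $S\ge 1$, the same method gives the capacity $\min\{1,\ell(S)/\sqrt n\}$ up to polylogarithmic factors, where $\ell(S)$ is one plus the largest mean displacement within $S$ slots.

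## I. Introduction

The storage of a mobile device can keep popular content near its users, and it can carry data across the network without using the radio. Both uses draw on the same finite memory. This paper asks how much they are worth together, and which property of the motion decides the answer.

### A. Prior Work

Gupta and Kumar [2] showed that a static network has per-node throughput about $1/\sqrt n$. Grossglauser and Tse [3] obtained constant throughput from mobility and unlimited buffers. The resulting delay has been studied one mobility model at a time: random walks and Brownian motion [4], [5], [7], Lévy mobility [6], straight-line motion with fixed destinations [8], and motion around home points [9]. The impossibility results in [4]–[6] concern restricted schemes. In [6], for example, only the source may replicate a packet. For buffers of size $S$, Herdtner and Chong [10] bounded the per-node throughput by $O(\sqrt{S/n})$ in their relaying model, and two-hop relaying was analyzed in [11].

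Scaling laws for static caching networks were obtained in [12]–[15]. Alfano et al. [16] showed that mobility can hurt such networks. Do, Jeon, and Shin [1] considered random-walk devices together with FAPs, and optimized the replication of content under a given multihop protocol. Their objects are infinitesimal, and their operating points satisfy $\lambda D=O(1/\log n)$. They asked for the optimal trade-off when an object needs more than one slot per hop. Malik et al. [17] treated large objects under single-hop delivery.

To our knowledge, no earlier work characterizes the trade-off among throughput, delay, and storage over all coding schemes for a general class of mobility laws.

### B. Main Contributions

Let $\ell(t)$ be one plus the largest mean displacement of a device within $t$ slots, in units of the spacing between devices. We assume the model of Section II, which includes the mobility conditions (M1)–(M3), free control information, and a small probability of dropping a request. All characterizations are up to polylogarithmic factors.

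- Let $\lambda\le1$ and $\max\{F,1/\lambda\}\le D\le n^{O(1)}$. Fix the mean number $W=\lambda D/F$ of pending requests per device. Let there be $f$ FAPs, with room for $\kappa n$ objects in total. If $W\le K$ or $\kappa\le K$, the optimal throughput is $\min\{W,1/\Psi\}$, where
$$
\Psi=1+\sum_{m}p_m\psi_m,\qquad 
\psi_m=\min\left\{\frac{\sqrt{m/\max\{K,W\}}}{\ell(F\min\{K,W\})},\ \ \frac nf+\frac{\sqrt{m/\kappa}}{\ell(F\min\{K,W\})}\right\}, \tag{1}
$$
and $p_m$ is the popularity of the $m$th most popular object. In this range, this answers the question of [1] for the whole mobility class, with no Markov or mixing assumption.
- Formula (1) also says how to cache. An object goes to the devices or to the FAPs according to which entry of its minimum is smaller.
- For source–destination (S–D) pairs with storage $S$ and $1\le\min\{S,\lambda D\}\le n^{O(1)}$, the feasible pairs with $\lambda\le 1$ are those with $\lambda\sqrt n\le\ell(\min\{S,\lambda D\})$.

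The scheme turns random motion into long virtual links. A requester may move as fast as any relay, so we surround it with copies and contract them toward it. The converse uses a cut that shrinks faster than devices can enter it.

Several ingredients come from elsewhere. Copying and keeping the lucky copy is the "go with the winners" principle [18]. Halving the distance to a destination appears in [9], hierarchical concentration of a file in [15], and MDS placement in [17]. Periodic launches come from broadcast disks [19], and the square-root gain of multicast is known [20]. Averaging a cut-set bound over demands follows [21].

### C. Organization

Section II gives the model and Section III the protocol. Section IV derives its trade-off, and Section V proves the converse. Section VI treats S–D pairs, and Section VII concludes.

### D. Notations

We write $L=\log_2n$ and assume that $n$ is large. The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters $C_0,\Delta,\gamma,a$ below. An event holds *whp* if it fails with probability $O(n^{-A})$, where the constant $A$ can be made as large as needed by adjusting the other constants. Thus polynomially many such events hold simultaneously whp. The symbol $\approx$ denotes equality up to a factor $L^{O(1)}$.

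## II. Network Model and Performance Metrics

### A. Network Model

The network is the torus $(\mathbb Z/N\mathbb Z)^2$ with $n=N^2$ devices. There are $f=n/g^2$ FAPs at the points of $g\mathbb Z^2$. Both $N$ and $g\le N$ are powers of two. A *node* is a device or an FAP.

In slot $t$, device $i$ is at $X_i(t)=U_i+Z_i(t) \bmod N$. The $U_i$ are uniform, the $Z_i$ are copies of a $\mathbb Z^2$-valued process $Z$ with $Z(0)=0$, and all are independent. Hence $X_i(t)$ is uniform and independent of $Z_i$. The law of $Z$ may depend on $n$. Define
$$
\ell(t)=1+\max_{0\le t'\le t}\mathbb E|Z(t')|,
$$
with $t'$ an integer. We assume the following.

- **(M1)** $|Z(t+1)-Z(t)|\le2$, and $Z(t'+t)-Z(t')$ has the law of $Z(t)$.
- **(M2)** The law of $Z(t)$ is invariant under rotation by $90^\circ$.
- **(M3)** $\Pr(|Z(t)|>y\,\ell(t))\le C_0e^{-y/C_0}$ for all $t$ and $y\ge0$.

By (M1), $\ell$ is subadditive on the integers. The table lists examples, for which (M3) follows from Hoeffding's inequality. Each is started in its stationary state, and the last is rounded to the lattice with a uniform random offset.

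| Motion | Order of $\ell(t)$, $t\ge1$ |
|---|---|
| None | $1$ |
| Simple random walk, as in [1] | $\sqrt t$ |
| Random walk reflected in a home box of side $R$ | $\min\{\sqrt t,R\}$ |
| Speed $v\le1$, new uniform direction every $\theta$ slots | $1+v\min\{t,\sqrt{t\theta}\}$ |

One *unit* is the amount of data sent in one slot. It consists of sufficiently many bits that divisibility and field sizes can be ignored. Positions are constant during a slot, which may be divided into mini-slots. In each mini-slot a range $\rho\ge1$ is chosen. A node hears a transmitter within distance $\rho$ if no other transmitter is within distance $(1+\Delta)\rho$ of that node, where $\Delta>0$. Hence every node sends at most one unit and hears at most one unit per slot.

The library has $M\le n^\gamma$ objects, where $\gamma<1$. Each consists of $F\ge1$ units of independent uniform bits. The popularities $p_1\ge\dots\ge p_M>0$ sum to one. In each slot, each device requests each object $m$ with probability $\lambda p_m/F$, independently of everything else.

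A device has $KF$ units of storage for all purposes, where $K\ge1$. An FAP has $\kappa g^2F$ units. A network without FAPs is covered by $\kappa=0$, in which case the second entry of $\psi_m$ is infinite.

### B. Performance Metrics

**Definition 1 (Scheme).** The initial storage of a node is any function of the library. What it transmits in a slot is any function of its storage at the start of the slot. Its new storage is any function of its old storage and what it heard. A device may *output* a bit of a requested object when that bit is a function of its storage. Output bits cannot be read back.

A controller chooses all these functions, the schedules, and the outputs. Its choices depend on a random seed and on the positions and requests so far, but not on the library bits. Control information is free.

**Definition 2 (Throughput and delay).** A request is served when each bit of its object has been output for it once. Its delay is the number of slots from issue to service, inclusive. A request that is never served is *dropped*. The pair $(\lambda,D)$ is *achievable with outage* $\varepsilon$ if some scheme satisfies the following, in the limit superior as $T_0\to\infty$, for the requests issued before slot $T_0$.

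1. The expected total delay of served requests, divided by the expected number of requests, is at most $D$.
2. For every $m$, the expected number of dropped requests for $m$, divided by the expected number of requests for $m$, is at most $\varepsilon$.

In Sections III–V we assume, for a fixed $a$,
$$
\lambda\le1,\qquad \max\{F,1/\lambda\}\le D\le n^a, \tag{2}
$$
and we write
$$
W=\lambda D/F,\qquad G=\max\{K,W\},\qquad h=\lfloor F\min\{K,W\}\rfloor\ge1,\qquad \ell_*=\ell(h).
$$

## III. Cache Allocation and Content Delivery Protocol

### A. Virtual Links

For a power of two $u$, a *$u$-square* is a square of the aligned partition of the torus with side $u$. A *cell* is a $w$-square, where $w$ is fixed by Lemma 1. We identify a cell with its lower left corner. Its *head* in a slot is its device of least index. A cell *holds* data at the start of a slot if its head of the previous slot stores them.

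The *levels* are $u=w,2w,\dots,N/2$. Let $u_*$ be the largest power of two not exceeding $\max\{w,\min\{\ell_*,N/2\}\}$, and put $u'=\min\{u,u_*\}$.

**Lemma 1.** *There are $w=\Theta(L^{3/2})$ and $\eta=\Theta(L^{-4})$ such that the following can be provided simultaneously, using at most $h/2$ units of storage per device.*

1. *For each level $u$, cell $x$, and $v\in\{0,\pm u'\}^2$, there is a link from $x$ to $x+v$ that accepts $\eta$ units per slot. The data accepted in any given slot arrive whp, after a fixed latency $H'_u$ with $H'_u\le CLh$ and $\ell(H'_u)\le Cu'$.*
2. *In any given slot, whp every node can also broadcast $2\eta$ units over distance $4w$.*

*Proof.* See Appendix A. ∎

For $v\in\{0,\pm u\}^2$, the level-$u$ *route* from $x$ to $x+v$ consists of $j_u=u/u'$ links of level $u$ in a straight line. If $v=0$ and $j_u>1$, it instead goes $j_u/2$ links to the right and returns. A route uses no link twice, and in each coordinate it stays within $u$ of its start. Its latency is $H_u=j_uH'_u$, and
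$$
j_u\le\min\{u/w,\ 1+2u/\ell_*\},\qquad H_u\le CLh(1+u/\ell_*),\qquad \ell(H_u)\le Cu. \tag{3}
$$
The *$u$-partners* of a cell are the four cells of its $2u$-square that are congruent to it modulo $u$, itself included. Level-$u$ routes lead to all four.

### B. Cache Allocation

Call $m$ a *device object* if the first entry attains the minimum $\psi_m$. Otherwise call it an *FAP object*, and note that then $\kappa>G\ge 1$. Cut every object into $B=\lceil FL^2/\eta\rceil$ slices of size $b=F/B\le\eta/L^2$.

For a device object, let $d_m$ be the least power of two that is at least $w$ and $\sqrt{4Lm/K}$. Encode each slice with an $(n,d_m^2/2)$ MDS code, and store one symbol on each device.

For an FAP object, let $d_m$ be the least power of two that is at least $w$, $g$, and $\sqrt{Lm/\kappa}$. In every $d_m$-square, divide each slice equally among the FAPs.

We have $d_m\le N$ because $M\le n^\gamma$. Since $\sum_{m\le M}1/m\le L$, a device caches at most $\sum_m2F/d_m^2\le KF/2$ units, and an FAP at most $\kappa g^2F$ units. Together with Lemma 1, this respects the storage limits.

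### C. Content Delivery

The protocol runs at throughput $\lambda'=\lambda/\Lambda$, where $\Lambda=L^{11}$. Object $m$ is *launched* with period
$$
\tau_m=\left\lceil\frac{\Lambda D}{4Lmp_m}\right\rceil
$$
and an independent uniform phase. The *subscribers* of a launch are the devices that requested $m$ in the preceding $\tau_m$ slots. A device subscribes with probability at most $\pi_m:=\lambda'p_m\tau_m/F$, and $\pi_m\ge W/(4Lm)$.

The $B$ slices start in consecutive slots. Since $mp_m\le1$ and $D\ge F$, we have $\tau_m\ge B$. Hence at most one slice of each object starts in any slot.

Fix $\Gamma=CL$ with $C$ large. A $u$-square is *active* for a launch in a given slot if some subscriber is then within distance $\Gamma u$ of it. A $u$-square *holds* a slice if the data of its cells determine the slice and each cell has at most $4b(w/u)^2$ units of those data. Each slice goes through the following steps without waiting.

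**Step 1) Injection.** In every active $d_m$-square, each node that caches a part of the slice sends that part to the head of its cell.

For an FAP object with $g>w$, the parts are then spread. For $u=g/2,g/4,\dots,w$, each cell with data splits them into four equal pieces and sends one to each $u$-partner.

If every cell contains between $w^2/2$ and $2w^2$ devices, these $d_m$-squares now hold the slice.

**Step 2) Contraction.** For $u=d_m/2,d_m/4,\dots,w$, consider each currently active $u$-square whose parent $2u$-square holds the slice. Every cell of the parent sends a copy of its data to its $u$-partner in that square. Each receiving cell gets data from four cells, so the $u$-square then holds the slice.

**Step 3) Output.** A cell that holds the slice and contains a subscriber decodes the slice and broadcasts it locally. The subscribers in the cell output it.

Data that exceed a capacity in Lemma 1 are discarded. A request that misses a slice is dropped.

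## IV. Throughput–Delay Trade-off

**Theorem 1.** *Assume (M1)–(M3) and (2). If $\lambda\Psi\le1$, then $(\lambda/L^{11},L^{11}D)$ is achievable with outage $1/n$.*

*Proof.* The definitions, with $\sqrt L\le w$ and $g\le n/f$, give for every object
$$
d_m\le Cw\ell_*\bigl(1+\sqrt{G/K}\,\psi_m\bigr),\qquad 
\min\{d_m,\pi_m^{-1/2}\}\le Cw\ell_*(1+\psi_m). \tag{4}
$$

*Delay.* By (3), every slice of object $m$ takes the same time, which is at most $CL^2h(1+d_m/\ell_*)$. Also $h\sqrt{G/K}\le hG/K\le\lambda D$. By (4), the mean delay is at most
$$
\sum_mp_m\tau_m+B+CL^2w\,\lambda D\,\Psi\ \le\ \Lambda D/4+CL^6D\ \le\ \Lambda D .
$$

It remains to show that any given request is served whp. Condition on this request and on the phase of its object. Its fate depends on polynomially many slots. Whp, in all of them the links work and every cell contains between $w^2/2$ and $2w^2$ devices.

*The slices reach the requester.* Fix a slice, and let $x$ be the requester's position at the time of Step 3. Consider the $u$-square containing $x$, for $w\le u\le d_m$. Its activity is tested a fixed number $t$ of slots before Step 3. By (3) and subadditivity, $\ell(t)\le Cu$. By (M3), the requester was whp within $\Gamma u$ of $x$ at the test. All these nested squares were therefore active, and the slice arrives unless a capacity is exceeded.

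*No capacity is exceeded.* Condition also on trajectories with the above cell occupancies. Consider an object $m$ other than the one requested. Some slice of $m$ is at a prescribed point of the protocol in a prescribed slot with probability at most $B/\tau_m$. Given this, a prescribed $u$-square is active for it with probability at most $C\Gamma^2\min\{1,u^2\pi_m\}$. We use $bB/\tau_m=\lambda'p_m/\pi_m$ repeatedly.

A level-$u$ link in a given slot belongs to at most $9j_u$ route traversals, since the vector and the position along the route determine the starting cell and slot. In Step 2, charge a traversal $b(w/u)^2$ for object $m$ if a slice of $m$ is due on it and the target square is active. This bounds what it carries. The charge of one object to the link is $O(b)$, and the expected total is at most
$$
C\Gamma^2w^2\lambda'\sum_{m:\,d_m>u}p_m\,j_u\min\Bigl\{1,\frac1{u^2\pi_m}\Bigr\}
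\le C\Gamma^2w^2\lambda'\sum_mp_m\Bigl(1+\frac{\min\{d_m,\pi_m^{-1/2}\}}{\ell_*}\Bigr)
\le C\Gamma^2w^3\lambda'\Psi .
$$

In Step 1, an FAP sends $bg^2/d_m^2\le b$ units of object $m$ when a slice is due and its $d_m$-square is active. Its expected total is at most
$$
C\Gamma^2\lambda'\sum_{\text{FAP objects}}p_mg^2\le C\Gamma^2\lambda'\Psi .
$$
During spreading at level $u$, only the corner cells of $2u$-squares send. Hence $O(1)$ traversals use a given link in a given slot, and each carries at most one FAP's part. The same bound therefore applies to spreading. Similarly, the expected injection of a device is $O(\Gamma^2\lambda')$, and the expected broadcast of a cell in Step 3 is $O(w^2\lambda')$.

All these means are $O(L^{6.5}/\Lambda)=o(\eta)$. Given the trajectories, the charges of different objects are independent, because each depends only on that object's phase and requests. Every charge, including that of the requested object, is $O(b)=O(\eta/L^2)$. By Chernoff's bound, each total exceeds $\eta$ with probability at most $2^{-cL^2}$. A union bound completes the proof. ∎

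## V. Order Optimality of the Trade-off

### A. A Shrinking Cut

A fixed region receives information both by radio and in the storage of entering devices. Letting the region shrink removes the second source.

Put $s=\lceil\Gamma\ell_*\rceil$. Let $J\ge1$ and $r$ be integers with $2Js\le r\le N/4$. The *window* consists of the $T=Jh$ slots starting at $t_0$. Let $Q$ be an independent uniform translate of a square of $r\times r$ sites, and let $\mathcal D$ be the set of devices in $Q$ in slot $t_0$. Let $Q_j$ be $Q$ enlarged by $r-js$ on each side.

Choose $\chi\in\{0,1\}$. Let $Y$ be the storage, at the start of slot $t_0$, of the devices in $Q_0$, together with that of the FAPs in $Q_0$ if $\chi=0$.

**Lemma 2.** *There are a whp event $\mathcal E$ and a string $V$ of transmitted data with the following properties. On $\mathcal E$, given the controller's choices, the storage of every device of $\mathcal D$ throughout the window is a function of $(Y,V)$. The length $|V|$ does not depend on the library, and*
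$$
\mathbb E|V|\le CT\,(rs+\chi r^2f/n).
$$

*Proof.* Put $t_j=t_0+jh$. Let $\mathcal E$ be the event that, for every $j<J$, every device stays within distance $s$ of its position at $t_j$ during $[t_j,t_{j+1}]$. It holds whp by (M1) and (M3).

Let $A_j$ consist of the devices in $Q_j$ at $t_j$, and also the FAPs in $Q_j$ if $\chi=0$. On $\mathcal E$,
$$
A_0\supseteq A_1\supseteq\dots\supseteq A_J\supseteq\mathcal D .
$$
Let $V$ collect, for each $j<J$, all transmissions in $[t_j,t_{j+1})$ that are sent from outside $A_j$ and heard in $A_j$. Off $\mathcal E$, let $V$ be empty. The first claim follows by induction on the slots.

Each transmission in $V$ is of one of three kinds.

1. Its sender or a receiver is a device that has crossed the boundary of $Q_j$ since $t_j$. Such a device was within $s$ of that boundary at $t_j$. The expected number of devices there is $O(rs)$, and each sends and hears at most one unit per slot.
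2. Its sender is located outside $Q_j$ and a receiver inside. In a mini-slot with range $\rho$, such senders lie within $\rho$ of the boundary and are at least $\Delta\rho$ apart. There are $O(1+r/\rho)=O(r)$ of them.
3. Its sender is an FAP in $Q_j$, and $\chi=1$. The expected number of these FAPs is at most $9r^2f/n$.

Summing over the window gives the bound. ∎

### B. Analytical Results

**Lemma 3.** *Suppose that $(\lambda,D)$ satisfies (2) and is achievable with outage $1/20$. Suppose also that $\chi=1$, or $W\le K$, or $\kappa\le K$. Then, for $1\le k\le M$,*
$$
\lambda\sum_{m\ge k}p_m\le CL^3\left(\ell_*\sqrt{\frac{G+(1-\chi)\kappa}{k}}+\chi\frac fn\right).
$$
*This holds even if the controller knows all trajectories in advance.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Assume (M1)–(M3) and (2), and suppose that $W\le K$ or $\kappa\le K$. If $(\lambda,D)$ is achievable with outage $1/20$, even with advance knowledge of all trajectories, then $\lambda\Psi\le CL^4$.*

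*Proof.* Put $x_k=\sqrt{k/G}/\ell_*$, $y_k=\sqrt{k/\kappa}/\ell_*$, and $P_k=\sum_{m\ge k}p_m$. Lemma 3 with $\chi=1$ and with $\chi=0$ gives
$$
\lambda P_k\min\{x_k,n/f\}\le CL^3,\qquad \lambda P_k\min\{x_k,y_k\}\le CL^3 .
$$
The sum of the two minima is at least $\psi_k$, so $\lambda P_k\psi_k\le CL^3$. For $k\le m<2k$ we have $\psi_m\le\sqrt2\,\psi_k$. Sum over $k=1,2,4,\dots$ and use $\lambda\le1$. ∎

Fix $W\ge1/F$, with $W$ and $F$ polynomially bounded. Let $\lambda^*(W)$ be the supremum of the $\lambda\le\min\{1,W\}$ for which $(\lambda,WF/\lambda)$ is achievable with outage $1/n$. The quantity $\Psi$ depends on $(\lambda,D)$ only through $W$, and Theorem 1 preserves $W$. The two theorems therefore give
$$
\lambda^*(W)\approx\min\{W,1/\Psi\}\qquad\text{if } W\le K \text{ or } \kappa\le K. \tag{5}
$$

We now specialize to the popularity law and cache sizes of [1], with one pending request per device on average.

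**Corollary 1.** *Assume (M1)–(M3). Let $p_m\propto m^{-\alpha}$ with fixed $0<\alpha<3/2$. Let $K$ be constant, $\kappa\ge1$, and $F\le n^{O(1)}$. Put $\zeta=\min\{1/2,3/2-\alpha\}$ and $m^*=(\ell(F)\,n/f)^2$. Then*
$$
\frac1{\lambda^*(1)}\approx1+\frac{\min\{M,m^*\}^{\zeta}+M^{\zeta}/\sqrt\kappa}{\ell(F)} .
$$

*Proof.* Here $\psi_m=\Theta\bigl((\sqrt{\min\{m,m^*\}}+\sqrt{m/\kappa})/\ell(F)\bigr)$. By (5), it suffices to show that $\sum_mp_m\sqrt{\min\{m,k\}}\approx k^\zeta$ for $1\le k\le M$. For $\alpha\le1$, this holds because the objects $m\ge M/2$ have mass $\Omega(1/L)$. For $\alpha>1$, the terms $m\le k$ sum to $\Theta(k^{3/2-\alpha})$ and the others to $O(k^{3/2-\alpha})$. ∎

**Remark 1.** If $\kappa\ge4G$, the device objects are those of rank up to $\Theta\bigl(G(\ell_*n/f)^2\bigr)$, whatever the popularities are. For random walks with constant $K$ and $W$, this threshold is of order $F(n/f)^2$.

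The threshold in [1] is at most of order $n/f$. That analysis does not account for the radio load of a single FAP. At the largest throughput of its Regime II, each FAP would have to send about $\sqrt{n/f}$ units per slot. This load is the term $n/f$ in (1).

**Remark 2.** The quantity $\Psi$ is symmetric in $K$ and $W$. The larger sets the distance over which content is fetched for an individual request, through caching or through multicast. The smaller sets how long data can ride on a relay.

## VI. Networks with Source–Destination Pairs

Remove the FAPs and the library, and give each device $S$ units of storage. Pair sources with destinations by a fixed permutation without fixed points. In each slot, every source gets $\lambda$ fresh units of independent uniform bits as an input to its storage update. Data waiting at a source thus count against its storage. The destination must output the bits, and delay and outage are averaged over all bits.

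**Theorem 3.** *Assume (M1)–(M3). Let $\lambda\le1$ and $1\le\min\{S,\lambda D\}\le n^a$, where one of $S$ and $D$ may be infinite. Put $h=\lfloor\min\{S,\lambda D\}\rfloor$ and $\ell_*=\ell(h)$.*

1. *If $\lambda\sqrt n\le\ell_*$, then $(\lambda/L^{11},L^{11}D)$ is achievable with outage $1/n$.*
2. *If $(\lambda,D)$ is achievable with outage $1/20$, even with advance knowledge of all trajectories, then $\lambda\sqrt n\le CL\ell_*$.*

*Proof.* 1) In each slot, every source hands a packet of size $\lambda'=\lambda/L^{11}$ to the head of its cell. For $u=w,2w,\dots,N/2$, every cell splits each piece it has into four equal parts and sends one to each $u$-partner. This spreads each packet evenly over the torus. Then apply Steps 2 and 3, with the destination as the only subscriber. As in Theorem 1, the packet arrives whp unless a capacity is exceeded.

Suppose that all cells have at most $2w^2$ devices, and consider the packets of one slot. During spreading, a cell has at most $2w^2\lambda'$ units of them, because each step averages over four cells. During contraction, a $u$-square is active for at most $C\Gamma^2u^2$ of them, and each puts at most $\lambda'(w/u)^2$ units on a route into it. By (3), every link load is at most
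$$
C\Gamma^2w^2\lambda'(1+N/\ell_*)\le\eta .
$$
Local broadcasts are at most $2w^2\lambda'\le\eta$. The delay is at most $CL^2h(1+N/\ell_*)\le CL^2h/\lambda\le L^{11}D$.

2) Take $r=N/8$ and $J=\lceil20/\lambda\rceil$. If $r<2Js$, the claim follows. Otherwise use the window of Lemma 2, with $t_0$ uniform on a sufficiently long interval.

Of the $n\lambda T$ units generated in the window, an expected fraction at most $1/10+o(1)$ is output after its end. If $\lambda D\le S$, this holds because $T\ge10D$ and a bit with delay $d$ overruns at most $d$ windows. If $S<\lambda D$, fix all data generated after the window. The late bits are then determined by the total storage at its end, which is $nS\le n\lambda T/10$.

With probability at least $3/4$, a source and its destination are at least $2r$ apart in some coordinate at $t_0$. Allowing for dropped bits, at least half of the data, in expectation, belong to such pairs and are output in the window. Independently, the destination lies in $Q$ with probability $1/64$, and its source then lies outside $Q_0$.

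Fix all data generated before the window or by devices of $A_0$. By the proof of Lemma 2, on $\mathcal E$ the bits just counted are functions of $V$. Hence $cn\lambda T\le\mathbb E|V|\le CTrs$, which is the claim. ∎

Without a delay constraint, and for $1\le S\le n^a$, the capacity is therefore
$$
\lambda\approx\min\{1,\ell(S)/\sqrt n\}.
$$
Below saturation, this is $1/\sqrt n$ for static devices, $\sqrt{S/n}$ for random walks, and $(1+vS)/\sqrt n$ for straight-line motion at speed $v$. In the present model, the square-root dependence on storage found in [10] thus reflects diffusive motion. There is no conflict with the critical delays of [4]–[6], since the links of Lemma 1 rely on repeated copying by relays.

## VII. Concluding Remarks

Under (M1)–(M3), mean displacement determines the value of mobility up to polylogarithmic factors. We proved this for S–D pairs, and for caching networks in the range (2) with $W\le K$ or $\kappa\le K$.

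When $W>K$ and $\kappa>K$, Theorem 1 still holds, but we do not claim that it is optimal. A device can then carry many requests to the FAPs that store their objects. The gain should depend on how much new ground a trajectory covers, which $\ell$ does not record. The ranges $\lambda D<1$ and $D<F$, heavy-tailed motion, and the cost of control information are also outside our results.

## Appendix A: Proof of Lemma 1

**One ride.** For $1\le z\le\ell_*-1$, let $\sigma(z)$ be the first $t$ with $\mathbb E|Z(t)|\ge z$. Then $1\le\sigma(z)\le h$, and $\ell(\sigma(z))\le z+3$ by (M1). Write $Z'=Z(\sigma(z))$. By (M3), $\mathbb E|Z'|^2\le Cz^2$.

The Paley–Zygmund and Markov inequalities give $\Pr(z/2\le|Z'|\le C_1z)\ge c$ for a constant $C_1\ge1$. One of the four quarter-turns of any vector lies within $45^\circ$ of a given direction. By (M2), there is thus a constant $c_0>0$ such that, for every vector $e$,
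$$
\Pr\bigl(\langle Z',e\rangle\ge z|e|/3,\ |Z'|\le C_1z\bigr)\ge c_0 .
$$

Let $\xi$ be the change of cell of a device that starts uniformly in a cell and moves independently by $Z'$. Then $|\xi-Z'|\le2w$. Call $\xi$ *good for $e$* if $\langle\xi,e\rangle\ge z|e|/6$ and $|\xi|\le2C_1z$. For $z\ge12w$, this has probability at least $c_0$.

Put $C_2=24C_1^2$ and $\beta=(1-4C_1^2/C_2^2)^{1/2}<1$. If $|e|\le C_2z$ and $\xi$ is good for $e$, then
$$
|e-\xi|^2\le|e|^2-z|e|/3+4C_1^2z^2\le(\beta C_2z)^2 . \tag{6}
$$
The middle expression is convex in $|e|$, so the last inequality needs checking only at $|e|=0$ and $|e|=C_2z$.

**One run.** Fix a level, a vector $v$, and a starting slot. A *run* moves one packet of size $\eta$ from every cell $x$ to $x+v$. Put $z_j=2u'\beta^j/C_2$. The run has one stage for each $j\ge0$ with $z_j\ge12w$, so it has at most $J_0=O(L)$ stages. If there is a stage, then $w<u'\le\ell_*$, and hence $z_j\le\ell_*-1$.

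Divide the devices by index into $J_0$ groups of nearly equal size, numbered from zero. In stage $j$, the carrier of a packet broadcasts it to $k=\lceil CL\rceil$ devices of group $j$ in the packet's current cell. Different packets of the run get different relays, chosen using only cells and indices.

Let $e$ be the displacement that the packet still has to make. After $\sigma(z_j)$ slots, the first relay whose change of cell is good for $e$ becomes the carrier. The other copies are erased. By (6), $|e|\le C_2z_j$ at the start of stage $j$. After the last stage $|e|=O(w)$, and the carrier sends the packet directly to the head of the target cell. A packet that lacks relays or a good copy is discarded.

The latency is $H'_u=1+\sum_j\sigma(z_j)\le CLh$. By subadditivity,
$$
\ell(H'_u)\le3+\sum_j(z_j+3)\le Cu' .
$$

**A run succeeds whp.** Consider an ideal run in which every packet receives $k$ fresh independent samples of $\xi$ at each stage. Whp every packet always has a good sample. Packets move independently and by a translation-invariant rule. The expected number in a cell at a given stage is therefore at most one, and whp it never exceeds $L$.

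In the real run, group $j$ is independent of the earlier stages. Condition on the cells of its devices at the start of stage $j$. Their positions inside the cells are then uniform and independent of their increments, because $X_i(t)$ is uniform and independent of $Z_i$. By (M1), their changes of cell are independent samples of $\xi$.

The real and ideal runs can thus be coupled until some cell lacks relays. Choose $w^2=\Theta(L^3)$ with $w^2\ge3J_0kL$. By Chernoff's bound, whp every cell has at least $kL$ devices of group $j$ at the start of stage $j$. So whp the coupling never breaks.

**Resources.** Start a run in every slot for each of the $O(L)$ pairs of level and vector. For each pair, a device sends at most two packets per slot, one as a relay and one as a former head. It is a relay for at most $2h$ runs of that pair at a time.

All transmissions have range $O(w)$, and whp every cell contains at most $3w^2$ nodes. Greedy coloring then gives each node a mini-slot of length $c/w^2$ in which it is heard throughout that range. If some cell is overfull, the slot is not used.

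Take $\eta=c'/(w^2L)$ with $c'$ small. This accommodates all packets and the extra broadcasts. Relay copies occupy $O(Lh\eta)$ units. The other data that a device keeps for one slot occupy $O(L\eta+w^2\eta)=O(1/L)$ units. The total is at most $h/2$. ∎

## Appendix B: Proof of Lemma 3

Put $P=\sum_{m\ge k}p_m$ and $G'=G+(1-\chi)\kappa$. Set
$$
r=\left\lfloor\frac1{40}\sqrt{\frac{k}{LG'}}\right\rfloor,\qquad J=\left\lceil\frac{300L}{\lambda P}\right\rceil,\qquad \tau=\left\lceil\frac{20D}{P}\right\rceil .
$$
If $r<2Js$, then $\lambda P\le CL^{5/2}\ell_*\sqrt{G'/k}$ and we are done. Assume that $r\ge2Js$. Then $1/(\lambda P)\le N$, so $\tau$ and $T=Jh$ are polynomially bounded. Also $r\le\sqrt M\le N/4$.

Apply Lemma 2 with $t_0$ uniform on a sufficiently long interval. Put $\nu=r^2T\lambda P$, so that
$$
300Lhr^2\le\nu\le600Lhr^2 . \tag{7}
$$

**Many bits are output.** There are numbers $0\le q_m\le\min\{p_m,P/k\}$ with $\sum_mq_m=P$. If $p_k\ge P/k$, give weight $P/k$ to each of the first $k$ objects. Otherwise take $q_m=p_m$ for $m\ge k$ and zero elsewhere.

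Mark each request for $m$ independently with probability $q_m/p_m$. Call a marked request *timely* if it is served with delay at most $\tau$. In the long run, at most $1/20$ of the marked requests are dropped. By Markov's inequality, at most a further fraction $D/(\tau P)\le1/20$ is not timely.

We *count* the bits that devices of $\mathcal D$ output in the window for timely requests. If $W\le K$, we count only requests that were also issued in the window. In that case $h\ge\lambda D/2$, so $T\ge2\tau$, and the timely requests of $\mathcal D$ from the first half of the window are counted in full.

Given everything except $Q$, each device belongs to $\mathcal D$ with probability $r^2/n$. In either case, averaging over $t_0$ shows that the expected count is at least $\nu/3$ units.

**Many of them are distinct.** Whp $|\mathcal D|\le2r^2$. Given such a set $\mathcal D$, the number of its marked requests for $m$ in $[t_0-\tau,t_0+T)$ is binomial, with mean at most
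$$
\frac{2r^2(\tau+T)\lambda P}{kF}\le\frac{2r^2W(21+600L)}{k}\le1 .
$$
Hence whp no library bit is counted more than $L$ times.

Let $\mathcal S$ be the set of distinct counted library bits if $\mathcal E$ holds, and the empty set otherwise. The count is polynomially bounded, so the exceptional events contribute negligibly. Measuring sizes and information in units, we obtain
$$
\mathbb E|\mathcal S|\ge\frac{\nu}{4L}. \tag{8}
$$

**The initial storage explains few of them.** Fix all randomness except the library bits $\omega_1,\omega_2,\dots$. Put $\iota_j=I(\omega_j;Y\mid\omega_1,\dots,\omega_{j-1})$, so that $\sum_j\iota_j\le|Y|$. The bits are independent, so conditioning on fewer earlier bits cannot increase this mutual information. The chain rule and Lemma 2 give
$$
|\mathcal S|\le I(\omega_{\mathcal S};Y)+|V|\le\sum_{j\in\mathcal S}\iota_j+|V| . \tag{9}
$$
We claim that $\mathbb E\sum_{j\in\mathcal S}\iota_j\le\nu/(8L)$.

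*Case 1: $W>K$.* By hypothesis, $\chi=1$ or $\kappa\le K$. Hence, by (7),
$$
\mathbb E|Y|\le18r^2KF\le36r^2h\le\frac{\nu}{8L}.
$$

*Case 2: $W\le K$.* Condition on $t_0$, $Q$, the seed, all trajectories, and the requests before $t_0$. This fixes $\mathcal D$, $|Y|$, and every $\iota_j$. A bit belongs to $\mathcal S$ only if $\mathcal D$ issues a marked request for its object in the window. This has conditional probability at most
$$
\frac{|\mathcal D|\,T\lambda P}{kF}=\frac{|\mathcal D|\,\nu}{kFr^2}.
$$
The devices are independent and uniform, and $Q_0$ has $9r^2$ sites, so $\mathbb E[|\mathcal D|\,|Y|]\le10r^4G'F$. Therefore
$$
\mathbb E\sum_{j\in\mathcal S}\iota_j\le\frac{10\nu r^2G'}{k}\le\frac{\nu}{8L}.
$$

The claim, (8), (9), and Lemma 2 now give
$$
\frac{r^2T\lambda P}{8L}\le CT\left(rs+\chi r^2\frac fn\right).
$$
Thus $\lambda P\le CL(s/r+\chi f/n)$, and substituting $s$ and $r$ proves the lemma. ∎
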